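# A Short Proof of the Separator-Index Bounds for 1D Partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

The location of optimal separators is studied for a chain of positively weighted tasks that is to be divided among $K$ identical processors. Pınar and Aykanat gave two families of index ranges, one in closed form and one computed by greedy probes, and their main theorem states that each family contains an optimal partition. We give a short, self-contained proof of this theorem. An arbitrary optimal partition is clamped between the two greedy probes for a value just below the optimum, and both families of bounds are read off from the result. The proof needs neither an a priori upper bound on the optimum nor a restriction on the largest weight. It also shows that one optimal partition lies in both families at once.

**Key Words:** one-dimensional partitioning; chains-on-chains partitioning; optimal load balancing; separator-index bounds; greedy probe.

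## 1 Introduction

This note concerns the *chains-on-chains partitioning* (CCP) problem. A chain of $N$ tasks with positive weights must be cut by $K-1$ separators into $K$ consecutive parts. The weight of the heaviest part, called the *bottleneck value*, is to be as small as possible.

Bokhari [2] showed that the problem can be solved in polynomial time. Faster methods were later obtained from dynamic programming [9], iterative refinement [5], and parametric search [3, 4, 8]. Pınar and Aykanat [10] accelerated algorithms of all three kinds. Their principal tool is to confine each separator to a narrow range before the search begins. The resulting algorithms have since been used as subroutines in two-dimensional partitioning [12].

The theorem that justifies this restriction is Theorem 8 of [10] (we use the numbering of the preprint version). It asserts that an optimal partition can be found within the *closed-form ranges*, and also within the *probe ranges*. The proof in [10] treats the two families separately. The first requires an upper bound on the optimum and two worst-case optimizations. The second requires a greedy argument and an exchange argument.

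We prove the whole theorem with one construction. Unless perfect balance is attainable, in which case the theorem is immediate, we run the left-to-right and right-to-left probes at a value just below the optimum. Both probes fail, so they cannot meet, and any optimal partition can be clamped between them. The probe bounds then follow from the greedy property, and the closed-form bounds from a comparison of two averages.

Section 2 fixes the notation, and Section 3 recalls the ranges and related arguments. Section 4 contains the proof, which is compared with earlier ones in Section 5. Appendix A carries it over to an ordered chain of processors with different speeds.

## 2 Preliminaries

A CCP instance consists of positive weights $w_1,\dots,w_N$ and a number $K$ of identical processors. Let $W$ be the total weight, $w_{max}$ the largest weight, and $B^*=W/K$ the ideal load. We represent the separator index $i$ by its prefix sum $w_1+\dots+w_i$. This representation is strictly increasing, so bounds on indices and bounds on prefix sums are equivalent. Let $X$ be the set of all prefix sums, including $0$ and $W$. Consecutive points of $X$ are at most $w_{max}$ apart.

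A *walk* is a nondecreasing sequence $x=\langle x_0,\dots,x_K\rangle$ of points of $X$. Its *steps* are the differences $x_k-x_{k-1}$, and it is a *$t$-walk* if no step exceeds $t$. Inequalities between walks are meant termwise.

A *partition* is a walk with $x_0=0$ and $x_K=W$; its steps are the processor loads. As in [10], empty parts are allowed. A value $t$ is *feasible* if some partition is a $t$-walk. The least feasible value is $B_{opt}\ge B^*$, and a partition is *optimal* if it is a $B_{opt}$-walk.

For $t\ge0$, the *left-to-right probe* $\ell(t)$ and the *right-to-left probe* $r(t)$ are the $t$-walks defined by

$$
\begin{aligned}
\ell_0(t)&=0, & \ell_k(t)&=\max\{p\in X: p\le \ell_{k-1}(t)+t\},\\
r_K(t)&=W, & r_{k-1}(t)&=\min\{p\in X: p\ge r_k(t)-t\},
\end{aligned}
$$

for $k=1,\dots,K$. They are called LR-PROBE and RL-PROBE in [10]. Reversing the chain interchanges them.

## 3 Previous Work

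No result quoted in this section is used in the proof.

### 3.1 Separator-Index Ranges

The closed-form ranges [10, Lemma 2] run from the first index whose prefix sum is at least $k(B^*-w_{max}(K-k)/K)$ to the last index whose prefix sum is at most $k(B^*+w_{max}(K-k)/K)$. A partition $x$ therefore lies in these ranges exactly when

$$
|x_k-kB^*|\le \frac{k(K-k)}{K}\,w_{max}\qquad(0<k<K). \tag{1}
$$

The probe ranges [10, Corollary 6] depend on a feasible value $B_f$, usually supplied by a heuristic. A partition lies in these ranges exactly when

$$
\max\{r_k(B_f),\,\ell_k(B^*)\}\le x_k\le\min\{\ell_k(B_f),\,r_k(B^*)\}\qquad(0<k<K). \tag{2}
$$

Theorem 8 of [10] states that some optimal partition satisfies (1), and that some optimal partition satisfies (2). It is presented for $w_{max}<B^*$.

We keep three ideas from that paper. The first is the standard fact that a greedy probe stays ahead of any competing walk (its Lemma 4). The second is to move a separator back to a probe position (its Lemma 5), which we do for all separators simultaneously. The third is that a greedy step leaves at most $w_{max}$ of its capacity unused while tasks remain (its Lemma 2).

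### 3.2 Nearly Equal Blocks

Bárány and Grinberg [1] proved by local search that some partition has loads differing by at most $w_{max}$. For the problem of maximizing the smallest load, Suksompong [13] showed by induction that such a partition can be chosen optimal. Misra, Sonar, Vaidyanathan, and Vaish [7] strengthened this result by joining a left-to-right scan and a right-to-left scan at two adjacent realizable values, one feasible and one infeasible. Their use of the infeasible value next to the optimum is the closest precedent we know for the choice made below. These papers bound loads rather than separator positions.

## 4 Proposed Proof

### 4.1 The Greedy Property

**LEMMA 1.** *Let $z$ be a $t$-walk. If $z_j\le\ell_j(t)$, then $z_k\le\ell_k(t)$ for all $k\ge j$. If $z_j\ge r_j(t)$, then $z_k\ge r_k(t)$ for all $k\le j$.*

PROOF. If $z_k\le\ell_k(t)$, then $z_{k+1}$ is a point of $X$ not exceeding $\ell_k(t)+t$, so $z_{k+1}\le\ell_{k+1}(t)$. The second claim follows by reversing the chain. □

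### 4.2 Clamping an Optimal Partition

**THEOREM 2.** *Every CCP instance with positive weights and identical processors has an optimal partition that satisfies (1), and also satisfies (2) for every feasible $B_f$.*

PROOF. Write $B=B_{opt}$. Every optimal partition $x$ is a $B_f$-walk from $0$ to $W$, so Lemma 1 gives $r(B_f)\le x\le\ell(B_f)$. It remains to secure (1) and $\ell(B^*)\le x\le r(B^*)$. If $B=B^*$, then $x_k=kB^*$, and both hold because $\ell_k(B^*)\le kB^*\le r_k(B^*)$.

Suppose that $B>B^*$. Since $X$ is finite, we can choose $A$ with $B^*\le A<B$ such that no difference of two points of $X$ lies strictly between $A$ and $B$. Put

$$
a=\ell(A),\qquad b=r(A).
$$

Since $A$ is infeasible, $a_K<W$ and $b_0>0$. Moreover, $a_k<b_k$ for every $k$, since otherwise Lemma 1 would give $W=b_K\le a_K$.

*Clamping.* Take any optimal partition $y$ and set

$$
x_k=\min\{\max\{y_k,a_k\},\,b_k\}\qquad(0\le k\le K). \tag{3}
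$$

Then $x_0=0$, $x_K=W$, and $a\le x\le b$. The termwise maximum or minimum of two $B$-walks is a $B$-walk, because $\max$ and $\min$ are monotone and commute with adding $B$. Hence $x$ is an optimal partition. As $\ell(B^*)$ and $r(B^*)$ are $A$-walks, Lemma 1 gives

$$
\ell(B^*)\le a\le x\le b\le r(B^*),
$$

which completes (2).

*Averaging.* Let $k\ge1$. Since $a_k<W$, it has a successor $p\le a_k+w_{max}$ in $X$. The definition of the probe gives $p-a_{k-1}>A$, so $p-a_{k-1}\ge B$ by the choice of $A$. Thus every step of $a$ is at least $B-w_{max}$. By symmetry, so is every step of $b$. Therefore, for $0<k<K$,

$$
\begin{aligned}
k(B-w_{max})&\le a_k\le x_k\le kB,\\
(K-k)(B-w_{max})&\le W-b_k\le W-x_k\le (K-k)B.
\end{aligned}
$$

The average loads on the two sides of $x_k$ thus both lie in $[B-w_{max},B]$, and so

$$
|x_k-kB^*|=\frac{k(K-k)}{K}\left|\frac{x_k}{k}-\frac{W-x_k}{K-k}\right|\le\frac{k(K-k)}{K}\,w_{max}.
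$$

This is (1). □

This proves Theorem 8 of [10]. Lemma 2 and Corollary 6 of [10] follow as well, since an optimal partition respects every feasible bottleneck value.

### 4.3 An Explicit Partition

The proof is already complete, but a particular choice of $y$ gives more information.

**COROLLARY 3.** *The partition in Theorem 2 can be chosen with every load in $[B_{opt}-w_{max},B_{opt}]$. In particular, it then has no empty part if $w_{max}<B^*$.*

PROOF. We keep the notation above and assume $B>B^*$, the other case being clear. Lemma 1, applied to an optimal partition, gives $r_0(B)=0$. So we may take $y=r(B)$. Applied to the $B$-walk $b$, the lemma gives $y\le b$, and (3) becomes

$$
x_k=\max\{\ell_k(A),\,r_k(B)\}.
$$

If $x_{k-1}=a_{k-1}$, then $x_k-x_{k-1}\ge a_k-a_{k-1}\ge B-w_{max}$. Otherwise $x_{k-1}=y_{k-1}>0$, and the predecessor of $y_{k-1}$ in $X$ is less than $y_k-B$. In that case $x_k-x_{k-1}\ge y_k-y_{k-1}>B-w_{max}$. □

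## 5 Comparison with Earlier Proofs

### 5.1 Steps That Are Removed

The proof in [10] rests on its Lemmas 2, 4, and 5, its Corollary 6, and the inequality $B_{opt}\le B^*+w_{max}$, which comes from the analysis of a heuristic ([6] or [10, Lemma 1]). Each side of (1) is obtained there by optimizing a pair of linear estimates over $B_f$.

In Section 4.2 the heuristic bound is not needed, and one identity replaces both optimizations. Formula (3) replaces the exchange argument and the separate constructions for (1) and (2). The saving comes from probing just below the optimum: a failed probe never runs out of tasks, so *all* of its steps are nearly full.

One could also obtain (1) from [1]. The local search given there never increases the bottleneck value, so it can be started from an optimal partition and followed by our averaging identity. That route needs a rule for moving tasks and a nested termination argument, and it leaves (2) still to be proved.

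### 5.2 Two Examples

The only partition constructed in the proof of [10, Lemma 2] is the probe $\ell(B_f)$. This partition need not satisfy the upper bound in (1), so that proof needs a further step, which clamping supplies.

Take the weights $\langle3,3,1,3,2,2\rangle$ and $K=3$, so that $w_{max}=3<B^*=14/3$. Here

$$
\ell(5)=\langle0,3,7,12\rangle,\qquad r(5)=\langle3,6,10,14\rangle,\qquad \ell(6)=\langle0,6,12,14\rangle,
$$

and $B_{opt}=6$. Every feasible $B_f$ has $\ell_2(B_f)\ge12$, whereas (1) requires $x_2\le34/3$. Clamping $\ell(6)$ between $\ell(5)$ and $r(5)$ gives the optimal partition $\langle0,6,10,14\rangle$, which satisfies (1).

For $w_{max}\ge B^*$, a remark in [10] suggests replacing $B^*$ by $\max\{B^*,w_{max}\}$. Theorem 2 covers this case with no replacement, and a literal replacement in (1) or (2) is not valid. For the weights $\langle1,1,1,10\rangle$ and $K=3$, we have $B_{opt}=10$. The modified (1) would require $x_1\ge10/3$, forcing a load of $13$. The modified (2) would require $3=\ell_1(10)\le x_1\le r_1(10)=0$.

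## 6 Conclusion

We derived the separator-index theorem of Pınar and Aykanat from the greedy property, one clamping formula, and one averaging identity. The argument applies to all positive weights. Since it places a single optimal partition in both families of ranges, an exact algorithm may search their intersection.

## Appendix A: Processors with Different Speeds

Suppose that the processors have a fixed order and speeds $e_1,\dots,e_K>0$, as in [10, Appendix B.1] and [11]. Call a walk a $t$-walk if its $k$th step is at most $te_k$ for every $k$, and use capacity $te_k$ in the $k$th step of each probe. Put $E_k=e_1+\dots+e_k$, $E=E_K$, and $B^*=W/E$.

**THEOREM A1.** *For positive weights and a fixed order of processors with positive speeds, some optimal partition satisfies (2) for every feasible $B_f$, and also*

$$
-\frac{k(E-E_k)}{E}\,w_{max}\le x_k-E_kB^*\le\frac{(K-k)E_k}{E}\,w_{max}\qquad(0<k<K).
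$$

PROOF. Write $B=B_{opt}$. Lemma 1 holds with the same proof, and gives $r(B_f)\le x\le\ell(B_f)$ for every optimal $x$. If $B=B^*$, then $\ell_k(B^*)\le x_k=E_kB^*\le r_k(B^*)$, and we are done.

Otherwise choose $A\in[B^*,B)$ so that no ratio $(q-p)/e_k$ with $p,q\in X$ lies strictly between $A$ and $B$. The clamping argument, with $Be_k$ as the bound on the $k$th step, gives an optimal partition $x$ that satisfies (2) and $a\le x\le b$. As before, the $k$th steps of $a$ and $b$ are at least $Be_k-w_{max}$. Hence

$$
\begin{aligned}
E_kB-kw_{max}&\le x_k\le E_kB,\\
(E-E_k)B-(K-k)w_{max}&\le W-x_k\le(E-E_k)B.
\end{aligned}
$$

Substituting these bounds into $E(x_k-E_kB^*)=(E-E_k)x_k-E_k(W-x_k)$ proves the claim. □
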